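# On the attainable efficiency of regression model selection for data with unknown error correlation

Claude

*Autonomous unpublished manuscript*

**Abstract** The smallest worst-case ratio between the weighted risk of an estimator and that of the best of finitely many linear smoothers is studied in Gaussian regression with an arbitrary mean. The unknown error covariance ranges over a finite union of convex sets, the smoothers have bounded norms, and the weight matrices are uniformly equivalent. The oracle risk carries an allowance of larger order than the logarithm of the number of smoothers and sets. Up to an arbitrarily small relative enlargement of the covariance class, the ratio is shown to equal, asymptotically, a deterministic measure of the confounding between signal and noise. This gives a necessary and sufficient condition for the oracle risk to be attainable in a way that withstands such enlargements. The bound is attained by combining linear fits rather than by selecting one. Closed forms are derived for an unknown variance and for monotone smoothing under a nonparametric class of long-memory errors.

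**Keywords** Asymptotic efficiency · Correlated errors · Generalized cross-validation · Long memory · Minimax risk · Oracle inequality

## 1 Introduction

Suppose that the data follow the model

$$y=f+\epsilon,\qquad E(\epsilon)=0,\qquad \operatorname{Var}(\epsilon)=\Sigma ,$$

where $f\in\mathbb R^n$ holds the values of a regression function at the design points, and neither $f$ nor $\Sigma$ is known. Several linear fits $Hy$ are available, such as subset regressions, ridge estimates or smoothing splines. The aim of model selection is to do as well as an oracle that uses the fit of smallest risk.

For $\Sigma=\sigma^2V^{-1}(\alpha)$, Wei (2009) studied the criteria

$$W(h)=\frac{\hat\sigma_v^2(h)}{\phi_W[\mu_{1v}(h)]},\qquad \phi_W(x)=1-2x+O(x^2), \tag{1}$$

where $h$ collects the correlation and smoothing parameters, $\hat\sigma^2_v(h)$ is a weighted residual mean square, and $\mu_{1v}(h)$ is the normalized trace of the hat matrix $H_v(h)$. The class contains weighted versions of GCV (Craven and Wahba 1979), AIC and FPE. Wei proved a weak GCV theorem for it and left open how efficiency should be characterized.

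Earlier work mainly supplies sufficient conditions. Asymptotic efficiency was established by Shibata (1981) and Li (1987) for independent errors with a common variance, and by Andrews (1991) for unequal variances. Corrections for correlation were developed by Altman (1990), Hart (1991), Wang (1998) and Han and Gu (2008). For white noise of known variance, Bellec (2018) obtained an oracle inequality with leading constant one and a logarithmic remainder. Dalalyan and Salmon (2012) allow an unknown covariance but require an independent unbiased estimate of it. Baraud et al. (2009) treat an unknown variance, and Caron et al. (2021) treat dependent errors with a penalty that depends on $\Sigma$. Neither paper identifies the optimal leading constant. It is also well recognized that trend and correlation can imitate each other (see Opsomer et al. 2001). The exact cost of this imitation for a general family of fits, and whether it is the only obstacle to efficiency, do not appear to have been determined.

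Both questions are answered here under the assumptions of Sect. 2.1. A random Gaussian signal with covariance $\Theta$ produces data with covariance $\Theta+\Sigma$, so different splittings of one matrix into signal and noise cannot be distinguished. The largest loss of efficiency caused by such splittings will be called the *confounding ratio*. It is a lower bound for every estimator. The main theorem shows that it is also an upper bound, apart from a logarithmic remainder and an arbitrarily small slack in the constant and in the covariance class. No smoothness of $f$, stationarity of the errors, commutativity of the smoothers or estimability of $\Sigma$ is needed.

Several ideas are borrowed. Gaussian priors give the lower bound, as in Pinsker (1980). A minimax ratio criterion for linear filters with known noise covariance was studied by Eldar and Merhav (2005). Auxiliary estimators indexed by pairs of candidates occur in Goldenshluger and Lepski (2011), and Juditsky and Nemirovski (2021) reduce adaptation over unions of convex sets to pairs, up to constant and logarithmic factors. Pairs do not give the exact constant in the present problem. They are replaced by $m$-tuples, which are joined by Maurey's sampling argument (Pisier 1981), in the spirit of the dimension-free Helly theorem of Adiprasito et al. (2020).

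The confounding ratio, the estimator and the main theorem are given in Sect. 2. Two examples explaining the form of the theorem are worked out in Sect. 3, and closed forms are derived in Sect. 4. Limitations are discussed in Sect. 5, and the proofs are collected in Sect. 6.

## 2 Attainable efficiency

### 2.1 Minimax ratio and confounding ratio

Write $\|z\|_V^2=z^tVz$, let $\|A\|$ be the operator norm, and let $A\preceq B$ mean that $B-A$ is positive semidefinite. A *scenario* $a\in\{1,\dots,N\}$ consists of a nonempty convex set $\mathcal C_a$ of nonzero covariance matrices, a weight matrix $V_a$ and a hat matrix $H_a$. It is assumed that

$$I\preceq V_a\preceq KI,\qquad \|V_a^{1/2}(I-H_a)\|^2\le L, \tag{2}$$

where $K,L\ge1$. The sets $\mathcal C_a$ may overlap, coincide or be unbounded. For a matrix $G$ and positive semidefinite $\Theta,\Sigma$, define

$$R_a(G;\Theta,\Sigma)=\operatorname{Tr}\{V_a[(I-G)\Theta(I-G)^t+G\Sigma G^t]\},$$

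so that $E\|Gy-f\|^2_{V_a}=R_a(G;ff^t,\Sigma)$. The subscript is dropped when $V_a=I$. The benchmark in scenario $a$ is

$$b_a(\Theta,\Sigma)=R_a(H_a;\Theta,\Sigma)+\nu\|\Sigma\|,$$

where $\nu>0$ is an allowance measured in degrees of freedom. Some allowance is needed because the oracle risk can vanish.

For $0\le\eta<1$, let $\mathcal C_a^\eta$ be the convex set of matrices $\Sigma'$ such that $(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma$ for some $\Sigma\in\mathcal C_a$. The *minimax ratio* is

$$M_\eta=\inf_{\hat f}\ \sup_a\ \sup_{\Sigma\in\mathcal C_a^\eta}\ \sup_{f\in\mathbb R^n}\frac{E\|\hat f-f\|_{V_a}^2}{b_a(ff^t,\Sigma)}, \tag{3}$$

where $y\sim N(f,\Sigma)$ and the infimum is over all estimators. The number $1/M_0$ is the *attainable efficiency*.

Wei's setting, with parameters on finite grids, corresponds to $a=(\alpha,h)$, $\mathcal C_a=\{\sigma^2V^{-1}(\alpha):\sigma>0\}$, $V_a\propto V(\alpha)$ and $H_a=H_v(h)$. The supremum over $a$ then compares $\hat f$ with the best $h$ under the true weight matrix. The constant $K$ is bounded in $n$ for AR(1) or MA(1) errors with coefficient in a compact subset of $(-1,1)$.

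A *configuration* consists of a matrix $S$ and finitely many triples $(\pi_l,a_l,\Sigma_l)$ such that

$$\pi_l>0,\qquad \sum_l\pi_l=1,\qquad \Sigma_l\in\mathcal C_{a_l}^\eta,\qquad \Theta_l:=S-\Sigma_l\succeq0 .$$

The *confounding ratio* is

$$\kappa_\eta=\sup\frac{\min_G\sum_l\pi_lR_{a_l}(G;\Theta_l,\Sigma_l)}{\sum_l\pi_l\,b_{a_l}(\Theta_l,\Sigma_l)}, \tag{4}$$

where the supremum is over configurations. The choice $G=I$ shows that $\kappa_\eta\le Kn/\nu$. Let $\kappa_{\eta,m}$ be the same supremum over configurations with $m$ equally weighted terms. When all $V_a=I$ and $S$ is invertible, the numerator in (4) is

$$\operatorname{Tr}(\bar\Theta-\bar\Theta S^{-1}\bar\Theta),\qquad \bar\Theta=\sum_l\pi_l\Theta_l . \tag{5}$$

### 2.2 A weighted combination criterion

Fix $0<\eta\le1/2$ and an integer $m\ge2K$, and put $\rho=(1-\eta)/(1+\eta)$. It is shown in Appendix A that every tuple $U=(a_1,\dots,a_m)$ of scenarios admits a matrix $G_U$, symmetric matrices $Q_{U,l}$ and numbers $c_{U,l}$ such that

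$$\sum_{l=1}^mQ_{U,l}=0,\qquad \sum_{l=1}^mc_{U,l}\le0, \tag{6}$$

and, for all $\Theta\succeq0$ and $\Sigma\in\mathcal C^\eta_{a_l}$,

$$R_{a_l}(G_U;\Theta,\Sigma)\le\kappa_\eta b_{a_l}(\Theta,\Sigma)+\operatorname{Tr}[Q_{U,l}(\Theta+\Sigma)]+c_{U,l}. \tag{7}$$

These objects do not depend on the data. Since $E(yy^t)=ff^t+\Sigma$, the statistic

$$u_{U,l}=y^tQ_{U,l}y+c_{U,l}$$

is unbiased for an upper bound on the excess risk of $G_Uy$ in scenario $a_l$. It takes the place of the trace penalty in (1). By (6), $\sum_lu_{U,l}\le0$ for every $y$. For $z,v\in\mathbb R^n$, define

$$\Lambda_a(z)=\max_{(U,l):\,a_l=a}\left\{\rho\|G_Uy-z\|^2_{V_a}-u_{U,l}\right\},$$

$$W^*(v)=\max_a\sup_{z}\left\{\rho\left(1-\frac Km\right)\|v-z\|^2_{V_a}-\Lambda_a(z)\right\}. \tag{8}$$

The proposed estimator $\hat f$ is the unique minimizer of $W^*$.

### 2.3 Properties of the criterion and the confounding ratio

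The upper bound does not require normality. The errors are called *sub-Gaussian linear* if $\epsilon=A\xi$ with $AA^t=\Sigma$, where the coordinates of $\xi$ are independent, have mean zero and variance one, and satisfy $E\exp(\xi_i^2/\tau^2)\le2$. Gaussian errors are included with $\tau=2$.

**Theorem 1** *Assume (2).*

*(i) For $0\le\eta<1$, $M_\eta\ge\kappa_\eta$.*

*(ii) Let $0<\eta\le1/2$ and $m\ge2K$, and let the errors be sub-Gaussian linear. For every $a$, $\Sigma\in\mathcal C_a$, $f\in\mathbb R^n$ and $x\ge0$, the minimizer of (8) satisfies*

$$\|\hat f-f\|_{V_a}^2\le\frac{1+7\eta}{1-K/m}\,\kappa_\eta\,b_a(ff^t,\Sigma)+C(1+\kappa_\eta)\frac{Lm}{\eta}\,[m\log(2N)+x]\,\|\Sigma\|$$

*with probability at least $1-e^{-x}$, where $C$ depends only on $\tau$. Consequently, with an absolute constant $C$,*

$$\kappa_0\le M_0\le\frac{1+7\eta}{1-K/m}\,\kappa_\eta+C(1+\kappa_\eta)\frac{Lm^2\log(2N)}{\eta\nu}. \tag{9}$$

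*(iii) For $0\le\eta<1$ and $m>K$, $(1-K/m)\kappa_\eta\le\kappa_{\eta,m}\le\kappa_\eta$.*

Apart from $\kappa_\eta$, the remainder involves neither $n$ nor the dimension of the sets $\mathcal C_a$. For a sequence of problems indexed by $n$, write $\bar M(\eta)=\limsup_nM_\eta$ and $\bar\kappa(\eta)=\limsup_n\kappa_\eta$. Both functions are nondecreasing.

**Corollary 1** *Suppose that $K$ and $L$ are bounded and $\log(2N)=o(\nu)$.*

*(i) For $0\le\eta<1$, $\bar\kappa(\eta)\le\bar M(\eta)\le\bar\kappa(\eta+)$. Hence $\bar M(\eta)=\bar\kappa(\eta)$ for all but countably many $\eta$, and*

$$\bar M(0+)=\bar\kappa(0+).$$

*(ii) If also $n\log(2N)=o(\nu^2)$, no enlargement is needed: $M_0=\kappa_0+o(1+\kappa_0)$.*

The inequality $\bar M(0+)\le1$ says that the benchmark can be matched asymptotically even when the covariance model holds only up to a vanishing relative error. Under the assumptions of the corollary, this is possible **if and only if** $\bar\kappa(0+)\le1$. When the condition fails, $\bar\kappa(0+)$ is the exact factor lost.

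## 3 Examples

### 3.1 Pairs of scenarios are not enough

Consider $k$ regression equations with $q$ observations each, and let $P_a$ be the coordinate projection on equation $a$. In scenario $a$, only that equation is noisy and the oracle fits zero to it. Thus $\mathcal C_a=\{P_a\}$, $V_a=I$ and $H_a=I-P_a$. Take $\nu=q/2$ and retain any $m\ge2$ of the scenarios.

In a configuration, let $\pi_a$ be the total weight of scenario $a$, and let $s_a=\operatorname{Tr}(P_aS)/q$, which is at least one if $\pi_a>0$. The denominator of (4) is $q/2+q\sum\pi_a(s_a-1)$. For $G=I-\sum\pi_aP_a$, the mixed risk is

$$q\sum_a[\pi_a(1-\pi_a)+\pi_a^2(s_a-1)]\le q(1-1/m)+q\sum_a\pi_a(s_a-1).$$

Hence $\kappa_0\le2(1-1/m)$. By (5), equality holds for $S=I$ and equal weights.

By Corollary 1(ii), as $q\to\infty$ the minimax ratio tends to one for every pair of scenarios, but to $2(1-1/k)$ for the whole family. Taking $k$ large also shows that the factor in Theorem 1(iii) is sharp when $K=1$.

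### 3.2 The enlargement cannot always be omitted

Let $\nu\to\infty$ with $\nu=o(\sqrt n)$, and choose $q$ and $\delta$ such that $\nu\ll q\ll n\delta\ll\sqrt n$. For an orthogonal projection $P$ of rank $q$, take two scenarios with $V_a=I$, $\mathcal C_a=\{\Sigma_a\}$ and

$$\Sigma_1=P+(1+\delta)(I-P),\quad H_1=0,\qquad \Sigma_2=I-P,\quad H_2=P.$$

A configuration containing scenario 1 has $S\succeq\Sigma_1$. Let $G=P-(PSP)^+$, where $+$ denotes the Moore–Penrose inverse. This fit is no worse than $H_1$ in scenario 1. In scenario 2 its risk exceeds that of $H_2$ by at most $q$, and the risk of $H_2$ is at least $\delta(n-q)$. For other configurations, use $G=P$. Thus $\kappa_0\le1+o(1)$.

Now compare scenario 1 with $f=0$ and scenario 2 with $f\sim N(0,P)$. Both oracle risks are zero, and the two laws of $y$ have Kullback–Leibler divergence $O(n\delta^2)\to0$. The targets are $0$ and $Py$, and $\|Py\|^2\ge q/2$ with probability tending to one. Every estimator therefore has risk at least of order $q$ in one of the two cases, so $M_0\to\infty$. For fixed $N$, the order $\sqrt n$ in Corollary 1(ii) cannot be lowered.

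## 4 Applications

### 4.1 Weighted regression and smoothing with unknown variance

Let $\Sigma=\sigma^2V^{-1}$, with $V$ known and $\sigma>0$ unknown, and let the risk be weighted by $V$. Following Wei's notation, put

$$\mu_{1v}(a)=\operatorname{Tr}(H_a)/n,\qquad \mu_{2v}(a)=\operatorname{Tr}(H_a^tVH_aV^{-1})/n .$$

The ratio (3) is computed after replacing $y$, $f$ and $H_a$ by $V^{1/2}y$, $V^{1/2}f$ and $V^{1/2}H_aV^{-1/2}$. Then $K=1$ and the allowance is $\nu\sigma^2$.

**Theorem 2** *Suppose that the norms $\|V^{1/2}H_aV^{-1/2}\|$ are uniformly bounded, $\log(2N)=o(\nu)$, $\nu=o(n)$ and $\min_a\mu_{2v}(a)\to0$. If*

$$\zeta_n=\min_a\,[1-2\mu_{1v}(a)+\mu_{2v}(a)]\to\zeta,$$

*then the attainable efficiency $1/M_0$ tends to $\zeta$.*

The condition on $\mu_{2v}$ asks only that one candidate be heavily smoothed. The efficiency is then the smallest fraction of residual degrees of freedom in the family, whatever the design and the penalties. The assumption $\mu_{1v}^2/\mu_{2v}\to0$ of the weak GCV theorem plays no part.

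The theorem also gives a standard for the criteria (1). Take $V=I$ and two candidates, zero and a projection $P$ of rank $\mu n$, where $0<\phi_W(\mu)<1$. Let $\sigma\to0$, with $\|(I-P)f\|^2$ slightly above $\phi_W(\mu)\|f\|^2$. The criterion selects zero, so its efficiency is at most $\phi_W(\mu)=1-2\mu+O(\mu^2)$. The attainable value is $1-\mu$. To first order in $\mu$, every criterion in the class loses at least twice as much efficiency as necessary.

### 4.2 Trend smoothing with unknown long memory

Fix $0<d<1/2$. Let $\mathcal G_d$ consist of the positive functions $g$ on $(0,\pi]$ for which $g(\omega)$ is nonincreasing and $\omega^{2d}g(\omega)$ is nondecreasing. The errors are stationary, with covariance in the convex cone $\mathcal C=\{T(g):g\in\mathcal G_d\}$, where

$$T(g)_{ss'}=\frac1\pi\int_0^\pi g(\omega)\cos[(s-s')\omega]\,d\omega .$$

This class contains all finite sums of independent ARFIMA$(0,d',0)$ processes with $0\le d'\le d$.

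Let $\omega_j=\pi j/n$, and use the cosine basis $\varphi_0(s)=n^{-1/2}$, $\varphi_j(s)=(2/n)^{1/2}\cos[\omega_j(s-1/2)]$, $1\le j<n$. The candidates are all monotone smoothers (see Beran and Dümbgen 1998) with at most $k$ degrees of freedom, where $k$ is an integer:

$$H=\sum_jh_j\varphi_j\varphi_j^t,\qquad 1\ge h_0\ge\dots\ge h_{n-1}\ge0,\qquad \sum_jh_j\le k .$$

They include truncated cosine series and discrete smoothing splines with reflecting boundaries, subject to the bound on the trace. The risk is unweighted, and $M_0$ is defined by (3) for this infinite family.

**Theorem 3** *If $k=o(n)$, $\log^2n=o(\nu)$ and $\nu=o(k^{1-2d})$, then*

$$\lim_{n\to\infty}\frac1{M_0}=\frac{1-2d}{1+2d}.$$

Thus, over this nonparametric class, no data-driven smoother is fully efficient for any $d>0$, although the oracle risk is attainable up to a constant for every $d<1/2$. For $d=1/6$, exactly half of the efficiency is lost.

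## 5 Concluding discussion

Theorem 1 turns the question of attainable efficiency into a matrix problem. Under the assumptions of Corollary 1, and up to a small enlargement of the covariance class, the exchange of signal for noise is the only obstruction. The same upper bound holds for sub-Gaussian linear errors. In both applications, the remaining work is deterministic.

Three limitations should be noted. First, the lower bound covers every selection criterion, but the attaining estimator need not be one of the candidates. The best constant for rules that must return a single candidate is not determined here. Second, the construction involves $N^m$ convex problems, so it establishes what is possible rather than providing a practical algorithm. Third, boundedness of $K$ excludes the weight $V=\Sigma^{-1}$ when the memory parameter is unknown, which is why Theorem 3 concerns the unweighted risk.

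## 6 Appendix: Proofs

### 6.1 Appendix A: Proof of Theorem 1

The first lemma is a standard form of the minimax theorem. The second is a weighted form of Maurey's argument.

**Lemma 1** *Let $\{\Phi_\theta\}$ be finite convex functions on a Euclidean space, one of which, $\Phi_{\theta_0}$, has bounded sublevel sets. If every finite convex combination of them has infimum at most zero, then there is a point at which all of them are at most zero.*

*Proof* Take finitely many of the functions and $0<\delta\le1$. If no point made them all smaller than $\delta$, some convex combination would be at least $\delta$ everywhere (Rockafellar 1970, Theorem 21.1). Hence the compact sets $\{\Phi_{\theta_0}\le1,\ \Phi_\theta\le\delta\}$, indexed by $(\theta,\delta)$, have the finite intersection property. ∎

**Lemma 2** *Let $(z_l,V_l)$, $1\le l\le m$, be independent copies of a finitely valued pair $(z,V)$, where $z$ lies in a Euclidean space and $I\preceq V\preceq KI$. Then*

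$$E\min_v\frac1m\sum_l\|v-z_l\|^2_{V_l}\ge\left(1-\frac Km\right)\min_vE\|v-z\|^2_V .$$

*Proof* Translate so that the minimum on the right is attained at zero. Then $E(Vz)=0$. With $w=m^{-1}\sum V_lz_l$, every $v$ satisfies

$$\frac1m\sum_l\|v-z_l\|^2_{V_l}\ge\frac1m\sum_l\|z_l\|^2_{V_l}-2v^tw+\|v\|^2\ge\frac1m\sum_l\|z_l\|^2_{V_l}-\|w\|^2 .$$

Finally, $E\|w\|^2=E\|Vz\|^2/m\le(K/m)E\|z\|_V^2$. ∎

**Proof of (i).** Given a configuration, draw $l$ with probability $\pi_l$, and then draw independent $f\sim N(0,\Theta_l)$ and $\epsilon\sim N(0,\Sigma_l)$. Whatever $l$ is, $y\sim N(0,S)$. Put $G_l=\Theta_lS^+$. Given $l$, the vector $f-G_ly$ is centered and independent of $y$. Therefore any estimator has mixed risk

$$E\sum_l\pi_l\|\hat f(y)-G_ly\|^2_{V_{a_l}}+\sum_l\pi_lr_l, \tag{10}$$

where the constants $r_l\ge0$ do not depend on $\hat f$. The integrand is minimized by $(\sum\pi_lV_{a_l})^{-1}\sum\pi_lV_{a_l}G_ly$, which is linear in $y$. So the minimum of (10) is the numerator of (4).

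Since $b_a$ is affine in $\Theta$, an estimator with worst-case ratio $M$ has mixed risk at most $M$ times the denominator of (4). This proves (i). Finiteness of the family was not used.

**Proof of (iii).** As in (10),

$$R_{a_l}(G;\Theta_l,\Sigma_l)=\|V_{a_l}^{1/2}(G-G_l)S^{1/2}\|_F^2+r_l,$$

where $\|\cdot\|_F$ is the Frobenius norm. Sample $m$ terms of a configuration independently according to $\pi$ and give them equal weights. Apply Lemma 2 in the space of matrices of the form $GS^{1/2}$, with $V_{a_l}$ acting by left multiplication. The expected new numerator is at least $1-K/m$ times the old one. The expected new denominator equals the old one. Every new ratio is at most $\kappa_{\eta,m}$, and (iii) follows.

**Proof of (ii).** Write $\kappa=\kappa_\eta$.

*Step 1: existence of (6) and (7).* Fix $U$. Let $\mathcal Z$ be the convex set of all $\theta=(\Theta_l,\Sigma_l)_{l\le m}$ with $\Theta_l\succeq0$ and $\Sigma_l\in\mathcal C_{a_l}^\eta$. Put $S_l=\Theta_l+\Sigma_l$, and let $\mathcal Z_0$ be the convex subset on which $S_1=\dots=S_m$. The function

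$$\Phi_\theta(G)=\sum_l[R_{a_l}(G;\Theta_l,\Sigma_l)-\kappa b_{a_l}(\Theta_l,\Sigma_l)]$$

is convex in $G$ and concave in $\theta$. By (4), $\min_G\Phi_\theta\le0$ for $\theta\in\mathcal Z_0$. By concavity, the same holds for convex combinations of these functions. Moreover, $\mathcal Z_0$ contains a point with all $\Theta_l$ positive definite, and there $\Phi_\theta$ has bounded sublevel sets. Lemma 1 gives $G_U$ with $\Phi_\theta(G_U)\le0$ on $\mathcal Z_0$.

For a tuple $w=(w_l)_{l<m}$ of symmetric matrices, define

$$F(w)=\sup\{\Phi_\theta(G_U):\theta\in\mathcal Z,\ S_l-S_m=w_l\text{ for }l<m\}.$$

The constraints are always feasible, as is seen by taking $S_m$ to be a large multiple of $I$. Thus $F$ is concave, $F>-\infty$ and $F(0)\le0$. The inequality $F(w)+F(-w)\le2F(0)$ shows that $F$ is finite everywhere. Let $(Q_{U,l})_{l<m}$ be a supergradient at zero and set $Q_{U,m}=-\sum_{l<m}Q_{U,l}$. Then, throughout $\mathcal Z$,

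$$\sum_l\left[R_{a_l}(G_U;\Theta_l,\Sigma_l)-\kappa b_{a_l}(\Theta_l,\Sigma_l)-\operatorname{Tr}(Q_{U,l}S_l)\right]\le0 .$$

Let $c_{U,l}$ be the supremum of the $l$th summand. Since $\mathcal Z$ is a product set, these numbers are finite and their sum is at most zero. This proves (6) and (7).

*Step 2: norm bounds.* Suppress $U$ and put

$$B_l=(I-G)^tV_{a_l}(I-G),\quad B_l^0=(I-H_{a_l})^tV_{a_l}(I-H_{a_l}),\quad D_l=G^tV_{a_l}G .$$

Letting $\Theta$ tend to infinity along rays in (7) shows that $P_l:=Q_l+\kappa B_l^0-B_l\succeq0$. Because the $Q_l$ sum to zero,

$$\sum_l(P_l+B_l)=\kappa\sum_lB_l^0\preceq\kappa mLI .$$

It follows that $-\kappa LI\preceq Q_l\preceq\kappa mLI$. Since $V_{a_l}\succeq I$, it also follows that $\|I-G\|^2\le\kappa L$, whence $\|D_l\|\le2K(1+\kappa L)$. So $P_l$, $Q_l$, $B_l$, $\kappa B_l^0$ and $D_l$ all have norm at most

$$\Gamma=2(1+\kappa)mL .$$

*Step 3: concentration.* Let $\Sigma\in\mathcal C_a$ and $f$ be the true parameters. Fix $(U,l)$ with $a_l=a$ and suppress $l$ as well. For fixed $v$ and symmetric $Z$, each of the following bounds holds with probability at least $1-2e^{-x}$:

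$$|v^t\epsilon|\le C\sqrt{x\|\Sigma\|}\,\|v\|,\qquad |\epsilon^tZ\epsilon-\operatorname{Tr}(Z\Sigma)|\le C\left(\sqrt x\|\tilde Z\|_F+x\|\tilde Z\|\right),$$

where $\tilde Z=\Sigma^{1/2}Z\Sigma^{1/2}$ and $C$ depends only on $\tau$. The first is the sub-Gaussian tail bound. The second is the Hanson–Wright inequality (Rudelson and Vershynin 2013) for $A^tZA$, which has the same nonzero eigenvalues as $\tilde Z$.

Apply the first bound to $v=Pf$, $Bf$, $\kappa B^0f$ and $G^tV_a(I-G)f$. Their squared lengths are at most $\Gamma$ times $f^tPf$, $f^tBf$, $\kappa f^tB^0f$ and $f^tBf$, respectively. Apply the second to $Z=Q$ and $Z=D$, using $\|\tilde Z\|_F^2\le\|\tilde Z\|\operatorname{Tr}|\tilde Z|$. Put $\Delta=C'\Gamma\|\Sigma\|x/\eta$ with $C'=C'(\tau)$ large enough. The arithmetic–geometric mean inequality and the identity $Q=P+B-\kappa B^0$ give, with probability at least $1-12e^{-x}$,

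$$\begin{aligned}
\|Gy-f\|^2_{V_a}&\le(1+\eta)R_a(G;ff^t,\Sigma)+\Delta,\\
f^tQf+2\epsilon^tQf&\ge(1-\eta)f^tBf-(1+\eta)\kappa f^tB^0f-\Delta,\\
\epsilon^tQ\epsilon&\ge\operatorname{Tr}(Q\Sigma)-\eta\operatorname{Tr}|\tilde Q|-\Delta .
\end{aligned} \tag{11}$$

The term $\eta\operatorname{Tr}|\tilde Q|$ may be large, and it is here that the enlargement is used. The matrix

$$\Sigma'=\Sigma^{1/2}(I-\eta\operatorname{sgn}\tilde Q)\Sigma^{1/2}$$

lies between $(1-\eta)\Sigma$ and $(1+\eta)\Sigma$, and $\operatorname{Tr}(Q\Sigma')=\operatorname{Tr}(Q\Sigma)-\eta\operatorname{Tr}|\tilde Q|$. Inequality (7) at $(0,\Sigma')$ yields

$$\operatorname{Tr}(Q\Sigma')+c\ge(1-\eta)\operatorname{Tr}(D\Sigma)-(1+\eta)\kappa b_a(0,\Sigma).$$

Together with the last two lines of (11), this gives

$$u_{U,l}\ge(1-\eta)R_a(G;ff^t,\Sigma)-(1+\eta)\kappa b_a(ff^t,\Sigma)-2\Delta .$$

The first line of (11) now shows that

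$$\rho\|Gy-f\|_{V_a}^2-u_{U,l}\le(1+\eta)\kappa b_a(ff^t,\Sigma)+3\Delta .$$

Take a union bound over the $mN^{m-1}$ pairs $(U,l)$ with $a_l=a$. With probability at least $1-e^{-x}$,

$$\Lambda_a(f)\le(1+\eta)\kappa b_a(ff^t,\Sigma)+C\Gamma\|\Sigma\|[m\log(2N)+x]/\eta . \tag{12}$$

*Step 4: the minimum of $W^*$ is at most zero for every $y$.* The function $\Lambda_a(z)$ grows like $\rho\|z\|^2_{V_a}$. Hence the supremum in (8) may be restricted to a bounded set, locally uniformly in $(v,y)$. Thus $W^*$ is jointly continuous and strongly convex in $v$. Its minimizer is unique and continuous in $y$.

Fix $y$ and any finitely supported distribution of pairs $(a,z)$. Draw $m$ independent pairs $(a_l,z_l)$ and let $U=(a_1,\dots,a_m)$. Since $\sum_lu_{U,l}\le0$,

$$\sum_l\Lambda_{a_l}(z_l)\ge\rho\sum_l\|G_Uy-z_l\|^2_{V_{a_l}}\ge\rho\min_v\sum_l\|v-z_l\|^2_{V_{a_l}} .$$

Averaging over the draws and applying Lemma 2 gives

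$$E\Lambda_a(z)\ge\rho(1-K/m)\min_vE\|v-z\|^2_{V_a}.$$

Therefore the functions of $v$ inside the braces in (8), indexed by $(a,z)$, satisfy the hypothesis of Lemma 1. Consequently $W^*(\hat f)\le0$.

In particular, taking the true scenario and $z=f$,

$$\rho(1-K/m)\|\hat f-f\|^2_{V_a}\le\Lambda_a(f).$$

Combine this with (12), noting that $(1+\eta)/\rho\le1+7\eta$ and $\rho(1-K/m)\ge1/6$. This proves the probability bound. Integration over $x$, together with (i), proves (9). ∎

### 6.2 Appendix B: Proof of Corollary 1

For (i), apply (9) to the sets $\mathcal C_a^\eta$ with a further small enlargement $\eta'$. Since $(\mathcal C_a^\eta)^{\eta'}\subset\mathcal C_a^{\eta+2\eta'}$,

$$\bar M(\eta)\le\frac{1+7\eta'}{1-K/m}\,\bar\kappa(\eta+2\eta').$$

Let $m\to\infty$ and $\eta'\downarrow0$. The other claims follow from Theorem 1(i) and monotonicity.

For (ii), let $\eta\le1/2$. Take a configuration with $S=\Theta_l'+\Sigma_l'$, where $(1-\eta)\Sigma_l\preceq\Sigma_l'\preceq(1+\eta)\Sigma_l$ and $\Sigma_l\in\mathcal C_{a_l}$. Then $S/(1-\eta)$ and the $\Sigma_l$ form a configuration without enlargement. Its signal matrices satisfy

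$$\Theta_l'\preceq\Theta_l\preceq(\Theta_l'+2\eta\Sigma_l)/(1-\eta).$$

The old numerator is at most $1+\eta$ times the new one. Since $\|\Sigma_l\|\le2\|\Sigma_l'\|$, the new denominator is at most $(1+4\eta nL/\nu)/(1-\eta)$ times the old one. Hence

$$\kappa_\eta\le\frac{1+\eta}{1-\eta}\left(1+\frac{4\eta nL}\nu\right)\kappa_0 .$$

Choose $\eta\to0$ with $\log(2N)/\nu\ll\eta\ll\nu/n$, and let $m\to\infty$ sufficiently slowly in (9). ∎

### 6.3 Appendix C: Proof of Theorem 2

One lower bound serves both applications. Let the weights be $I$. Suppose that an invertible covariance $S$ is allowed with candidate $H_0$, and that $\Sigma\preceq S$ is allowed with candidate $H_1$. Put $\Theta=S-\Sigma$ and give the two splittings weights $1-p$ and $p$. Since $\Theta S^{-1}\Theta\preceq\Theta$, formula (5) and Theorem 1(i) give

$$M_0\ge\frac{p(1-p)\operatorname{Tr}\Theta}{pR(H_1;\Theta,\Sigma)+R(H_0;0,S)+\nu\|S\|}. \tag{13}$$

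After the transformation in Sect. 4.1, $n\zeta_n=\min_a\|I-H_a\|_F^2$ and $\min_a\|H_a\|_F^2=o(n)$. In particular, $\zeta\le1$. Use (13) with $S=I$, $\Sigma=\sigma^2I$ and $\sigma\downarrow0$. It gives $M_0\ge p(1-p)/[p\zeta_n+o(1)]$. Letting $n\to\infty$ and then $p\downarrow0$ yields $\liminf M_0\ge1/\zeta$. This settles the case $\zeta=0$.

Now let $\zeta>0$ and fix $0<\eta\le1/2$. Every matrix in the enlarged class has $\lambda_{\min}\ge\rho\lambda_{\max}$. Scale a configuration so that $\lambda_{\min}(S)=\rho$, and choose $G=(I-S^{-1})_+$.

For a covariance $\Sigma$ in the configuration, let $\Sigma'$ be its largest multiple with $\Sigma'\preceq S$. Then $\lambda_{\min}(\Sigma')\le\rho$. Since $S-\Sigma'$ is singular, $\lambda_{\max}(\Sigma')\ge\rho$. Thus $\rho^2I\preceq\Sigma'\preceq I$. For fixed $S$, the risks of $G$ and $H_a$ are affine in the noise covariance, so it is enough to compare them at $0$ and at $\Sigma'$.

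Let $s_i$ be the ordered eigenvalues of $S$. At zero noise,

$$R(G;S,0)=\sum_i\min(s_i,1/s_i)\le n,\qquad R(H_a;S,0)\ge\rho n\zeta_n .$$

At $\Sigma'$, put $v=\rho^2$ and let $\theta_i$ be the ordered eigenvalues of $\Theta=S-\Sigma'$. Then $\Theta\succeq S-I$ and $s_i\ge\theta_i+v$. Since $(s-1)_+^2/s$ is nondecreasing,

$$\begin{aligned}
R(G;\Theta,\Sigma')&=\operatorname{Tr}\Theta-2\operatorname{Tr}(G\Theta)+\operatorname{Tr}(GSG)\le\sum_i\left[\theta_i-\frac{(s_i-1)_+^2}{s_i}\right]\\
&\le\sum_i\left[\theta_i-\frac{(\theta_i+v-1)_+^2}{\theta_i+v}\right]\le(2-v)\sum_i\frac{\theta_i}{\theta_i+v}.
\end{aligned}$$

The last step uses $(\theta-\delta)_+^2\ge\theta^2-2\delta\theta$ for $\theta,\delta\ge0$. On the other hand, by (5),

$$R(H_a;\Theta,\Sigma')\ge R(H_a;\Theta,vI)\ge v\sum_i\frac{\theta_i}{\theta_i+v}.$$

Hence $\kappa_\eta\le\max\{1/(\rho\zeta_n),\,(2-\rho^2)/\rho^2\}$. In (9), let $n\to\infty$, then $m\to\infty$ and $\eta\downarrow0$. This gives $\limsup M_0\le1/\zeta$. ∎

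### 6.4 Appendix D: Proof of Theorem 3

Put $\gamma=2d$. A sequence indexed by $j$ is identified with the step function taking its $j$th value on $[\omega_j,\omega_{j+1})$, so that sums equal $n/\pi$ times integrals.

*Step 1: diagonal entries.* For a unit vector $\varphi$, one has $\varphi^tT(g)\varphi=\int_0^\pi gF_\varphi$, where $F_\varphi(\omega)=\pi^{-1}|\sum_s\varphi(s)e^{\mathrm is\omega}|^2$ is a probability density on $[0,\pi]$ bounded by $n/\pi$. Summing two geometric series gives

$$F_{\varphi_j}(\omega)\le\frac{2\pi}{n(\omega-\omega_j)^2}.$$

For $g\in\mathcal G_d$ and $j\ge1$, also $|g(z\omega_j)/g(\omega_j)-1|\le|z^{-\gamma}-1|$ whenever $0<z\omega_j\le\pi$. Therefore, for $0<\delta<1$,

$$\left|\frac{\varphi_j^tT(g)\varphi_j}{g(\omega_j)}-1\right|\le\sup_{|z-1|\le\delta}|z^{-\gamma}-1|+\frac2j\int_{z>0,\,|z-1|>\delta}\frac{|z^{-\gamma}-1|}{(z-1)^2}\,dz . \tag{14}$$

The integral is finite, so the left side tends to zero as $j\to\infty$, uniformly in $n>j$ and $g$.

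Fix $0<\eta<1/20$ and put $r=1-3\eta<\rho$. A function in $\mathcal G_d$ varies by a factor of at most $(1+1/j)^\gamma$ on the $j$th cell. Hence there is an integer $J\ge1/\eta$, depending only on $\eta$ and $d$, with the following property. For every $\Sigma\in\mathcal C^\eta$, the sequence $\sigma_j=\varphi_j^t\Sigma\varphi_j$ satisfies

$$rg\le\sigma\le g\quad\text{on }[\omega_J,\pi)\quad\text{for some }g\in\mathcal G_d . \tag{15}$$

*Step 2: lower bound.* Take $g_0(\omega)=\max\{1,(\omega_k/\omega)^\gamma\}$, $S=T(g_0)$ and $\Sigma=I$. Then $\Theta=S-I\succeq0$ and $\operatorname{Tr}\Theta=k\gamma/(1-\gamma)$. Splitting the integral of $g_0F_\varphi$ at $\pi/n$ gives $\|S\|=O(k^\gamma)$, so $\nu\|S\|=o(k)$.

Let $H_0=0$, and let $H_1$ have weights $h_j=[1-(j/k)^\gamma]_+$. Its risk is

$$R(H_1;\Theta,I)=\operatorname{Tr}\Theta-\sum_j(2h_j-h_j^2)\varphi_j^t\Theta\varphi_j+\sum_jh_j^2 .$$

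By (14) and Fatou's lemma,

$$\limsup\frac{R(H_1;\Theta,I)}k\le\int_0^1\left[z^{2\gamma}(z^{-\gamma}-1)+(1-z^\gamma)^2\right]dz=\frac\gamma{1+\gamma}.$$

Letting $n\to\infty$ and then $p\downarrow0$ in (13) gives $\liminf M_0\ge(1+\gamma)/(1-\gamma)$.

*Step 3: reduction to a finite family.* The familiar device of geometric blocks is used (see Cavalier and Tsybakov 2001). Let $j^-$ be the largest element of $\{0\}\cup\{\lceil(1+\eta)^i\rceil:i\ge0\}$ not exceeding $j$. For a candidate $h$, put $h_j'=\lceil nh_{j^-}\rceil/n$. These sequences are monotone, and their number $N$ satisfies $\log N=O(\log^2n)$ for fixed $\eta$.

With $c=(1+\eta)^2$, one has $h\le h'\le1$ everywhere and $h'(\omega)\le h(\omega/c)+1/n$ for $\omega\ge\omega_J$. The bias of $h'$ is therefore no larger than that of $h$. By (15), $\sigma(\omega)\le\sigma(\omega/c)/r$ for $\omega\ge c\omega_J$. A change of variable in the variance gives

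$$R(H';ff^t,\Sigma)\le(c/r)R(H;ff^t,\Sigma)+(cJ+3)\|\Sigma\| .$$

Since $\nu\to\infty$, $M_0$ is eventually at most $c/r$ times the minimax ratio of the finite family. Every member of that family has trace at most $\mu n$, where $\mu=(J+ck+1)/n\to0$.

*Step 4: the confounding ratio of the finite family.* Take a configuration. Let $s$ and $\sigma_l$ be the diagonal sequences of $S$ and $\Sigma_l$ in the cosine basis, and let $g_l$ be given by (15). Put $\sigma^*=\max_l\sigma_l\le s$. Choose $G$ diagonal in this basis, with weights one for $j<J$ and $1-\sigma^*_j/s_j$ for $j\ge J$.

Fix $l$, suppress it, and let $h$ denote the weights of its candidate. The coordinates $j<J$ contribute at most $J\|\Sigma\|$ to the risk of $G$, which is eventually below the allowance. On $[\omega_J,\pi)$, denote the coordinatewise risks of $G$ and $H$ by $r_G$ and $r_H$. Then

$$r_H=(1-h)^2(s-\sigma)+h^2\sigma\ge\sigma\left(1-\frac\sigma s\right),\qquad r_G=\sigma\left(1-\frac\sigma s\right)+\frac{(\sigma^*-\sigma)^2}s .$$

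Put

$$u=\sigma^*/\sigma,\qquad X=\sigma(u-1)^2/u,\qquad Y=\sigma(1-1/u).$$

It follows that $Y\le r_H$ and $r_G\le r_H+X$. Moreover, both $r_G$ and $X$ are at most $s-\sigma$.

For $\omega\ge x_0:=\pi\sqrt\mu\ge\omega_J$, monotonicity and the trace bound give $h(\omega)\le\sqrt\mu$. On this range $r_G$ and $X$ are thus at most $\chi r_H$, where $\chi=(1-\sqrt\mu)^{-2}$. Write $\mathcal R=\int_{\omega_J}^\pi r_H$. For any $x\in[x_0,\pi]$,

$$\int_{\omega_J}^\pi r_G\le\chi\mathcal R+\int_{\omega_J}^xX . \tag{16}$$

The class $\mathcal G_d$ is closed under finite maxima, so $\tilde g=\max\{g,\,r\max_lg_l\}$ belongs to it. Define

$$\tilde u=\tilde g/g,\qquad \tilde X=g(\tilde u-1)^2/\tilde u,\qquad \tilde Y=g(1-1/\tilde u).$$

By (15), $\max(1,r^2u)\le\tilde u\le u$. With $\beta=1-r^2<1/2$, this implies $(\tilde u-1)^2\ge(u-1)^2-2\beta u(u-1)$. Since $X+Y=\sigma(u-1)$,

$$\tilde X\le X/r,\qquad \tilde Y\le Y/r,\qquad (1-2\beta)X\le\tilde X+2\beta Y . \tag{17}$$

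The functions $g$ and $\tilde g$ are locally Lipschitz, with $g'\le0$ and $\omega\tilde g'\ge-\gamma\tilde g$ almost everywhere. Therefore

$$\omega\tilde X'=\omega\tilde g'\left(1-\frac{g^2}{\tilde g^2}\right)-2\omega g'\left(1-\frac g{\tilde g}\right)\ge-\gamma(\tilde X+2\tilde Y).$$

Integrating $(\omega\tilde X)'$ gives the Hardy-type inequality

$$(1-\gamma)\int_{\omega_J}^x\tilde X\le2\gamma\int_{\omega_J}^x\tilde Y+x\tilde X(x). \tag{18}$$

Choose $x$ to minimize $x\tilde X(x)$ on $[x_0,\pi]$. Then

$$x\tilde X(x)\log(\pi/x_0)\le\int_{x_0}^\pi\tilde X\le\chi\mathcal R/r .$$

Combining this with (16)–(18),

$$\int_{\omega_J}^\pi r_G\le\left\{\chi+\frac1{1-2\beta}\left[\frac{2\gamma+\chi/\log(\pi/x_0)}{r(1-\gamma)}+2\beta\right]\right\}\mathcal R .$$

The factor in braces does not depend on $l$ or on the configuration. Since $\chi\to1$ and $x_0\to0$, the finite family satisfies

$$\limsup_n\kappa_\eta\le1+\frac{2\gamma}{1-\gamma}+O(\eta).$$

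Apply (9) with $K=L=1$ and use Step 3. Letting $n\to\infty$, then $m\to\infty$ and $\eta\downarrow0$, gives $\limsup M_0\le(1+\gamma)/(1-\gamma)$. This matches Step 2. ∎
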